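# Nearly Optimal Convergence Rates of Robust Decision Trees for Bounded Densities in High Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Provably robust trees and boosting come with guarantees on training error, but little is known about how fast they can approach the smallest possible adversarial risk. We study this question for $L_\infty$ attacks of a fixed radius below $1/4$, instances of bounded density on $[0,1]^d$, and arbitrary labels. Given $n$ examples, let $\bar n=n/\ln d$. A tree that minimizes the adversarial $0/1$ loss over a fixed list has expected excess risk $O(\exp(-c\sqrt{\ln\bar n/\ln\ln\bar n}))$, relative to all classifiers at the same radius. Once $d$ exceeds a constant multiple of $\sqrt{\ln n}$, every learner has worst-case excess risk $\Omega(\exp(-C\sqrt{\ln\bar n}))$. The upper bound is statistical: the tree may be very large, and trees of polynomial size cannot attain this rate in general. We also prove that the population version of Provably Robust AdaBoost is inconsistent on some bounded-density distribution, for every fixed bound on tree size.

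## 1. Introduction

Decision trees are attractive for robust learning because their adversarial loss under $L_\infty$ attacks can be computed exactly. This has led to many training methods for trees and ensembles (Chen et al., 2019; Andriushchenko & Hein, 2019; Vos & Verwer, 2021). Guo et al. (2022) grew trees by minimizing the adversarial $0/1$ loss and boosted them with Provably Robust AdaBoost (PRAdaBoost). They bounded the training error under a weak learning assumption, and left generalization, consistency and convergence rates open.

The standard theory suggests a pessimistic answer in high dimensions. Without assumptions on the labels, there is no uniform rate at all (Devroye et al., 1996). Under a Lipschitz assumption, the rates for random forests are of order $n^{-1/(d+2)}$ or slower (Gao & Zhou, 2020), which says nothing once $d$ is much larger than $\ln n$.

This work shows that the adversarial problem has a different answer. Fix a radius $\epsilon\in(0,1/4)$, and assume only that instances have density at most a constant $M\ge4$ on $[0,1]^d$. Our contributions are as follows:

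- We construct a short list of decision trees, one of which comes within $\delta$ of the best adversarial risk of any classifier. Each tree uses $\exp(\tilde O(\ln^2(1/\delta)))$ features, and $\exp(\tilde O(\ln^2(1/\delta)))\ln d$ examples suffice to select a good one.
- We prove nearly matching lower bounds on features and examples. The minimax excess risk is therefore $\exp(-(\ln\bar n)^{1/2+o(1)})$ as $\bar n=n/\ln d\to\infty$, provided $d\ge\max\{128,4\sqrt{\ln n}\}$.
- We show that population PRAdaBoost can fail to make a single step, even when a vote of much smaller trees is better than chance. To guarantee excess risk $\delta$ in all dimensions, it must allow $\exp(\Omega(\ln^2(1/\delta)))$ features in each base tree.

Table 1 compares the structural part of these results with earlier work.

*Table 1. Number of features for approximating two separated sets up to measure $\delta$. The notation $\tilde O$ hides a factor $\ln\ln(1/\delta)$.*

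| Result | Space | Same separation | Features |
|---|---|---|---|
| Austin (2016) | $[0,1]^d$ | ✗ | $\exp(\mathrm{poly}(1/\delta))$ |
| Friedgut & Regev (2018) | finite product spaces | ✓ | tower of height $O(\ln(1/\delta))$ |
| This work, upper bound | $[0,1]^d$ | ✓ | $\exp(\tilde O(\ln^2(1/\delta)))$ |
| This work, lower bound | $[0,1]^d$ | ✓ | $\exp(\Omega(\ln^2(1/\delta)))$ |

Section 2 fixes notation. Section 3 gives the convergence rate, and Section 4 the lower bounds. Section 5 studies boosting, and Section 6 concludes. The proofs are in the appendices.

## 2. Preliminaries

Let $\mathcal X=[0,1]^d$ with $d\ge2$. Let $\mu$ be Lebesgue measure on $\mathcal X$, with inner product $\langle\cdot,\cdot\rangle$. Fix $\epsilon\in(0,1/4)$ and put $r=2\epsilon$. The positive constants $c$ and $C$ depend only on $\epsilon$ and may change between occurrences.

For $M\ge4$, let $\mathfrak D_{d,M}$ be the set of distributions on $\mathcal X\times\{-1,+1\}$ whose instance marginal has density at most $M$. Given such a distribution $\mathcal D$, write $\rho_\pm(A)=\mathcal D(A\times\{\pm1\})$. The sample $S_n$ consists of $n$ independent examples from $\mathcal D$.

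Let $\mathcal N_\epsilon(x)=\{x'\in\mathcal X:\|x'-x\|_\infty\le\epsilon\}$. The adversarial risk and the adversarial Bayes risk are

$$R(h)=\Pr_{(x,y)\sim\mathcal D}\big[\exists x'\in\mathcal N_\epsilon(x):h(x')\ne y\big],\qquad R^*=\inf_hR(h),$$

where the infimum is over all Borel classifiers. All trees use axis-parallel splits.

Two sets are *$s$-separated* if every point of one is at $L_\infty$ distance greater than $s$ from every point of the other. Let $A_h$ and $B_h$ be the sets of points $x$ for which $h$ is identically $+1$ and $-1$ on $\mathcal N_\epsilon(x)$, respectively. These *robust regions* are $r$-separated, and

$$R(h)=1-\rho_+(A_h)-\rho_-(B_h).\tag{1}$$

The *conflict mass* of two measurable sets is the volume that must be deleted to separate them:

$$\Gamma_s(A,B)=\inf\{\mu(A\setminus A')+\mu(B\setminus B'):A'\subseteq A\text{ and }B'\subseteq B\text{ are }s\text{-separated}\}.$$

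An *$s$-matching* of $A$ and $B$ is a measure on $\{(x,x'):\|x-x'\|_\infty\le s\}$ whose marginals are at most $\mu|_A$ and $\mu|_B$. The duality theorem of Strassen (1965) gives that $\Gamma_s(A,B)$ is the maximum mass of an $s$-matching. To apply it, complete each of $\mu|_A$ and $\mu|_B$ to a probability measure by adding an isolated point. This duality was brought to adversarial learning by Bhagoji et al. (2019) and Pydi & Jog (2020).

Finally, let $U$ have independent coordinates with density $q(u)\propto(1-u^2/\epsilon^2)^2$ on $[-\epsilon,\epsilon]$. Define the noise operator

$$Qf(x)=\mathbb E f(\mathrm{fold}(x+U)),$$

where $\mathrm{fold}$ reflects each coordinate at $0$ and $1$. Its transition density $Q(x,x')$ is symmetric, and it moves each coordinate by at most $\epsilon$.

## 3. Convergence Rate of Robust Decision Trees

Our aim is to give a nearly optimal pair of robust regions a short description. Conflicts between the regions are defined by worst-case perturbations, so we first show that random perturbations detect them.

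**Theorem 3.1.** *In every dimension, if $\Gamma_r(A,B)\ge\theta>0$, then*

$$\langle Q1_A,Q1_B\rangle\ge\exp\big(-11\epsilon^{-2}\ln^2(2/\theta)\big).$$

The proof is in Appendix A. Its main step rearranges a matching of mass $\theta$ so that a typical pair differs substantially in only $O(\ln(1/\theta))$ coordinates, without increasing the $L_\infty$ radius.

We next add a small reward for volume to the objective in Eqn. (1), and take a nearly optimal pair $(A,B)$. Every set outside $A$ must then conflict with $B$ in proportion to its volume, since otherwise adding it to $A$ would be profitable. This has two consequences.

First, Theorem 3.1 shows that $A$ is essentially the set where $Q^21_B$ is small. Second, most points outside $B$ conflict with a point of $A$ that is far from them in only a few coordinates. The complement of $B$ therefore looks locally like a narrow DNF formula, which makes $Q^21_B$ close to a sparse cosine polynomial.

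Both regions are thus close to sublevel sets of sparse polynomials. Algorithm 1 turns each suitable pair of such sets into a tree. It uses the parameters

$$\eta=\frac{\delta}{13M},\qquad\tau=\tfrac12\exp\big(-11\epsilon^{-2}\ln^2(4/\eta^2)\big),\qquad\gamma=\frac{\tau\eta}{2},\tag{2}$$

and the finite family $\mathcal P$ of polynomials from Lemma B.2. For $p\in\mathcal P$, write $A_p=\{x:p(x)\le\tau/2\}$.

---

**Algorithm 1** Robust tree selection

**Input:** Sample $S_n$, radius $\epsilon$, density bound $M$, accuracy $\delta$

**Initialize:** $\mathcal H=\emptyset$

**for** each $p,p'\in\mathcal P$ with $\Gamma_r(A_p,A_{p'})\le4\eta$ **do**

1. Keep only the features that occur in $p$ or $p'$.
2. Delete total volume at most $6\eta$ from $A_p$ and $A_{p'}$ to obtain $(1+\eta)r$-separated sets $A'$ and $B'$.
3. Build a tree whose leaves form a grid with $\lceil1/(\eta r)\rceil$ equal intervals per retained feature.
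4. Label a leaf $+1$ if it meets $\mathcal N_\epsilon(a)$ for some $a\in A'$, and $-1$ otherwise. Add the tree to $\mathcal H$.

**Return** a tree $\hat h\in\mathcal H$ of least adversarial $0/1$ loss on $S_n$

---

The list $\mathcal H$ does not depend on the distribution or the sample.

**Theorem 3.2.** *Let $0<\delta\le1/4$, $L=\ln(M/\delta)$ and $K=\exp(CL^2\ln L)$. Then $\ln|\mathcal H|\le K\ln d$, and every tree in $\mathcal H$ has at most $K$ features and $e^K$ leaves. For every $\mathcal D\in\mathfrak D_{d,M}$,*

$$\min_{h\in\mathcal H}R(h)\le R^*+\delta.$$

**Theorem 3.3.** *Let $\bar n=n/\ln d\ge16$. There is a choice of $\delta$, depending only on $\epsilon$, $M$ and $\bar n$, such that for every $\mathcal D\in\mathfrak D_{d,M}$,*

$$\mathbb E R(\hat h)-R^*\le CM\exp\left(-c\sqrt{\frac{\ln\bar n}{\ln\ln\bar n}}\right).$$

For fixed $M$, this bound decreases faster than every power of $1/\ln\bar n$, and it tends to zero whenever $\ln d=o(n)$. It needs no smoothness, sparsity or margin condition on the labels. The proofs are in Appendix B. Algorithm 1 is an exhaustive search, and we make no claim about its efficiency.

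**Comparisons with previous work**

Austin (2016) proved that $L_\infty$-Lipschitz functions on the cube are close to functions of boundedly many coordinates. He deduced a version for separated sets with a slightly smaller separation. His argument gives a number of coordinates exponential in a power of $1/\delta$.

For finite product graphs, Dinur et al. (2008) approximated independent sets by thresholding noisy indicator functions. Friedgut & Regev (2018) made the approximation exactly independent through a removal lemma with tower-type bounds. We borrow both ideas, and Theorem 3.1 is a removal lemma of this kind. Our proof uses the displacement convexity of McCann (1997) to obtain a quasi-polynomial bound.

Zhang et al. (2026) derived minimax rates for adversarial classification under smoothness assumptions. Lange et al. (2026) learned robust classifiers under Gaussian inputs and Euclidean attacks. Their algorithm is polynomial in $d$ for fixed parameters, competes with classifiers of bounded boundary profile, and loses a constant factor in boundary volume. Theorem 3.3 competes with $R^*$ itself and needs only logarithmically many examples in $d$.

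## 4. Lower Bounds

The square root in Theorem 3.3 is necessary, even when a perfectly robust classifier exists.

**Theorem 4.1.** *Let $d\ge\max\{128,4\sqrt{\ln n}\}$ and $\bar n=n/\ln d$. For every learner, with any output model, there is $\mathcal D\in\mathfrak D_{d,4}$ with $R^*=0$ and*

$$\mathbb E R(\hat h)\ge c\exp\big(-C\sqrt{\ln(1+\bar n)}\big).$$

For fixed $\epsilon$ and $M$, in this range of dimensions, Theorems 3.3 and 4.1 give

$$\inf_{\hat h}\sup_{\mathcal D\in\mathfrak D_{d,M}}\big(\mathbb E R(\hat h)-R^*\big)=\exp\big(-(\ln\bar n)^{1/2+o(1)}\big)\qquad\text{as }\bar n\to\infty.$$

The problem behaves as if its dimension were about $\sqrt{\ln\bar n}$, however large $d$ is.

The next theorem concerns representation alone.

**Theorem 4.2.** *For every sufficiently small $\delta$, and all $d$ sufficiently large in terms of $\delta$, each statement below holds for some $\mathcal D\in\mathfrak D_{d,4}$ with $R^*=0$.*

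*(a) Every classifier with $R(h)\le\delta$ uses at least $\exp(c\ln^2(1/\delta))$ features.*

*(b) Every tree with $R(h)\le\delta$ has at least $\exp(c\delta^{-1/4})$ leaves.*

Part (a) nearly matches Theorem 3.2. By part (b), trees with polynomially many leaves in $n$ cannot guarantee excess risk below order $(\ln n)^{-4}$ in all dimensions. The proofs are in Appendix C.

**Comparisons with previous work**

Schmidt et al. (2018) gave a Gaussian mixture for which robust learning needs nearly $\sqrt d$ examples. That model lies outside our bounded-density class.

Our main construction places independent problems on an antichain of cells, and lets each cell select a hidden feature. This is a continuous form of the monotone address function of Wegener (1985). With $m$ real coordinates, it provides $2^{\Omega(m^2)}$ addresses in volume $2^{-O(m)}$. Part (b) uses the tribes function of Ben-Or & Linial (1985).

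## 5. Inconsistency of Population PRAdaBoost

We now ask whether boosting can replace a large tree by many small ones. When run on the distribution itself, PRAdaBoost greedily minimizes

$$\mathcal L=\mathbb E_{(x,y)\sim\mathcal D}\prod_t\max_{x'\in\mathcal N_\epsilon(x)}\exp(-y\alpha_th_t(x')),\qquad\alpha_t\ge0.\tag{3}$$

Each round selects a tree of least weighted adversarial error $e_t$ and sets $\alpha_t=\frac12\ln((1-e_t)/e_t)$. The algorithm stops if $e_t>1/2$. We treat a vote with all weights zero as a constant classifier.

**Theorem 5.1.** *For every integer $m\ge3$ and $d\ge2^{m^2}$, there is $\mathcal D\in\mathfrak D_{d,4}$ with the following properties.*

*(a) A weighted vote of trees, each using at most $m+2$ features, has adversarial risk at most $1/2-(\epsilon/2)^m/32$.*

*(b) Every tree using at most $2^{m^2-2m-3}$ features has adversarial risk at least $1/2$. Every ensemble of such trees has $\mathcal L\ge1$, and population PRAdaBoost over them returns a constant classifier of risk $1/2$.*

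Thus no fixed bound on tree size gives population consistency in all dimensions. Taking $m$ proportional to $\ln(1/\delta)$ shows that excess risk $\delta$ requires allowing $\exp(c\ln^2(1/\delta))$ features per tree. By Theorem 3.2, a single tree already suffices if this exponent is multiplied by $O(\ln\ln(1/\delta))$. The proof is in Appendix D.

**Comparisons with previous work**

Standard AdaBoost with early stopping is consistent when the span of its base classifiers is rich enough (Bartlett & Traskin, 2007). In Theorem 5.1 a useful vote exists, but the tree-by-tree bound in Eqn. (3) gives it no advantage. Zhang et al. (2022) separated two weak learning conditions for robust boosting. Our result quantifies such an obstruction for trees and bounded densities.

## 6. Conclusion

For bounded densities on the cube and a fixed $L_\infty$ radius below $1/4$, we determined the high-dimensional convergence rate to the adversarial Bayes risk, up to a factor $\sqrt{\ln\ln\bar n}$ in the exponent. A large decision tree attains the upper bound, while population PRAdaBoost with small trees can fail to converge.

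It remains open to close this gap, and to attain the rate with a compact model and an efficient algorithm. A density bound independent of $d$ is also a strong condition in high dimensions, and it would be valuable to relax it.

## A. Proof of Theorem 3.1

Part (i) of the following lemma is displacement convexity. Part (ii) is a transport inequality in the spirit of Talagrand (1996), with the $L_\infty$ constraint retained.

**Lemma A.1.** *If $\Gamma_s(A,B)\ge\theta>0$, there is a random pair $(X,X')\in A\times B$ with $\|X-X'\|_\infty\le s$ such that:*

*(i) $(1-t)X+tX'$ has density at most $1/\theta$ for every $t\in[0,1]$;*

*(ii) $\mathbb E\exp(\|X-X'\|_2^2)\le1/\theta$.*

*Proof.* Normalize a maximum $s$-matching. Its marginals have probability densities $f,g\le1/\theta$ that vanish outside $A$ and $B$. We first prove (i) and (ii) for the optimal coupling of $f$ and $g$ under the cost $\kappa_N(x-x')$, where $\kappa_N(v)=\sum_j\cosh(Nv_j)$.

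We use the standard theory for strictly convex costs between compactly supported densities (Gangbo & McCann, 1996; Santambrogio, 2015, Theorem 1.17). The optimal coupling is $(X,T(X))$, and on a set of full $f$-measure:

- $T$ is injective, and exchanging the images of two points cannot lower their total cost.
- There is a semiconcave potential $\varphi$ such that $x$ minimizes $\kappa_N(\cdot-T(x))-\varphi$. In particular, $\nabla\kappa_N(x-T(x))=\nabla\varphi(x)$.

By Alexandrov's theorem, we may differentiate the last identity almost everywhere. This gives

$$\nabla T=D^{-1}(D-\nabla^2\varphi),\qquad D=\nabla^2\kappa_N(x-T(x)).$$

Here $D$ is positive diagonal, and $D-\nabla^2\varphi$ is positive semidefinite by minimality. The change-of-variables formula for injective, approximately differentiable maps (Ambrosio et al., 2008, Section 5.5) gives $\det\nabla T=f/(g\circ T)$.

For positive diagonal $D_1,D_2$, the matrix $D_1^{-1}D_2\nabla T$ is a positive diagonal matrix times a positive semidefinite matrix. Its eigenvalues are therefore real and nonnegative. Applying the weighted AM–GM inequality to each eigenvalue, and using $f^{1-t}(g\circ T)^t\le1/\theta$, we obtain

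$$\det\big((1-t)D_1+tD_2\nabla T\big)\ge(\det D_1)^{1-t}(\det D_2)^t\,\theta f.\tag{4}$$

Let $\psi:(0,1)^2\to(0,1)$ be smooth with positive partial derivatives, and put $Z(x)_j=\psi(x_j,T(x)_j)$. We claim that $Z$ is injective. If $Z(x)=Z(\tilde x)$, then for each $j$ the differences $x_j-\tilde x_j$ and $T(x)_j-T(\tilde x)_j$ both vanish or have opposite signs. Unless $x=\tilde x$, strict convexity implies that exchanging the two images lowers the cost, a contradiction.

The change-of-variables formula now gives, for every Borel set $E\subseteq\mathcal X$,

$$\int_{Z^{-1}(E)}|\det\nabla Z|\,dx\le\mu(E).\tag{5}$$

For $0<t<1$, take $\psi(a,b)=(1-t)a+tb$. Eqn. (4) gives $\det\nabla Z\ge\theta f$, so Eqn. (5) proves (i). The endpoints $t=0,1$ are immediate.

For (ii), take

$$\psi(a,b)=\frac{\sqrt{ab}}{\chi(a,b)},\qquad\chi(a,b)=\sqrt{ab}+\sqrt{(1-a)(1-b)}.$$

This function averages the log-odds of $a$ and $b$, and differentiation gives $2\sqrt{\partial_a\psi\,\partial_b\psi}=\chi^{-2}$. Writing $a=\sin^2u$ and $b=\sin^2v$, we have $\chi=\cos(u-v)$ and $|a-b|\le|\sin(u-v)|$. Hence $\chi^{-2}\ge e^{(a-b)^2}$.

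Apply Eqn. (4) with $t=1/2$, $D_1=\mathrm{diag}(2\partial_a\psi)$ and $D_2=\mathrm{diag}(2\partial_b\psi)$. It yields

$$\det\nabla Z(x)\ge\theta f(x)\exp(\|x-T(x)\|_2^2).$$

Eqn. (5) with $E=\mathcal X$ proves (ii).

Finally, the original matching shows that the optimal cost is at most $d\cosh(Ns)$. For every $s'>s$,

$$\Pr[\|X-T(X)\|_\infty\ge s']\le\frac{d\cosh(Ns)}{\cosh(Ns')}\longrightarrow0\qquad(N\to\infty).$$

A subsequential weak limit of these couplings has marginals $f,g$, retains (i) and (ii), and satisfies $\|X-X'\|_\infty\le s$. ∎

**Lemma A.2.** *For $0<s'<s$, we have $\Gamma_s(A,B)\le\Gamma_{s'}(A,B)+(s-s')/s$.*

*Proof.* Deleting volume $v$ lowers the conflict mass by at most $v$. It therefore suffices to treat $s'$-separated sets. Suppose $\theta=\Gamma_s(A,B)>0$, and take the pair from Lemma A.1.

Let $F$ be the $L_\infty$ distance to $A$. Since $F(X)=0$ and $F(X')\ge s'$,

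$$ts-(s-s')\le F((1-t)X+tX')\le ts.$$

By (i), $\mu\{x:u-(s-s')\le F(x)\le u\}\ge\theta$ for every $u\in[0,s]$. Integrating over $u$ gives $s-s'\ge\theta s$. ∎

*Proof of Theorem 3.1.* Put $\zeta=\theta/2\le1/2$. Lemma A.2 gives $\Gamma_{(1-\zeta)r}(A,B)\ge\zeta$. Take the corresponding pair $(X,X')$ from Lemma A.1. By Jensen's inequality, $\mathbb E\|X-X'\|_2^2\le\ln(1/\zeta)$.

For $a=|v|/r\le1$, direct integration gives

$$b(v):=\int\sqrt{q(u)q(u-v)}\,du=(1-a)^3(1+3a+a^2)\ge(1-a^2)^5.$$

The difference in the last inequality is $(1-a)^3(5a^3+5a^4-a^5-3a^6-a^7)\ge0$. If $a\le1-\zeta$, convexity in $a^2$ gives $-\ln(1-a^2)\le4a^2\ln(1/\zeta)$. Another application of Jensen's inequality yields

$$\mathbb E\prod_jb(X_j-X'_j)\ge\exp\big(-20r^{-2}\ln^2(1/\zeta)\big).$$

The density bounds give $Q1_A(z)\ge\zeta\,\mathbb E Q(X,z)$ and $Q1_B(z)\ge\zeta\,\mathbb E Q(X',z)$. Thus

$$\langle Q1_A,Q1_B\rangle^{1/2}\ge\int\sqrt{Q1_A\,Q1_B}\ge\zeta\,\mathbb E\int\sqrt{Q(X,z)Q(X',z)}\,dz\ge\zeta\,\mathbb E\prod_jb(X_j-X'_j).$$

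Each step uses Cauchy–Schwarz, the last over the preimages of $z$ under folding. After squaring, the theorem follows from $r=2\epsilon$ and $2\ln(1/\zeta)\le\epsilon^{-2}\ln^2(1/\zeta)$. ∎

## B. Proofs of Theorems 3.2 and 3.3

Call an $r$-separated pair of Borel sets $(A,B)$ *$(\eta,\beta)$-regular* if, for every measurable $S$,

$$S\cap A=\emptyset\ \Rightarrow\ \Gamma_r(S,B)\ge\eta\mu(S)-\beta,$$

and the same holds with $A$ and $B$ exchanged.

**Lemma B.1.** *Let $\mathcal D\in\mathfrak D_{d,M}$, $0<\eta\le1/2$ and $\beta>0$. There is an $(\eta,\beta)$-regular pair with*

$$\rho_+(A)+\rho_-(B)\ge1-R^*-2M(\eta+\beta).$$

*Proof.* Among $r$-separated pairs, choose one within $2M\beta$ of the supremum of

$$V(A,B)=\rho_+(A)+\rho_-(B)+2M\eta(\mu(A)+\mu(B)).$$

The supremum is at least $1-R^*$ by Eqn. (1), and $\mu(A)+\mu(B)\le1$. This proves the stated bound.

Let $S\cap A=\emptyset$, and let $S'\subseteq S$ and $B'\subseteq B$ be $r$-separated. Then $(A\cup S',B')$ is $r$-separated, so

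$$2M\beta\ge V(A\cup S',B')-V(A,B)\ge2M\eta\mu(S)-2M\big(\mu(S\setminus S')+\mu(B\setminus B')\big).$$

Optimizing over $S',B'$ proves the first regularity condition. The second is symmetric. ∎

For $G:\{-1,1\}^d\to\{0,1\}$, write $\widehat G(I)=\mathbb E_\sigma[G(\sigma)\prod_{j\in I}\sigma_j]$. We use the following consequence of Håstad's switching lemma (Mansour, 1995; O'Donnell, 2014, Section 4.4). If $G$ is a DNF of width at most $k$, where $k\ge1$, then

$$\sum_{|I|\le t}|\widehat G(I)|\le2(20k)^t.\tag{6}$$

**Lemma B.2.** *Let $0<\gamma\le\eta\le1/16$, $\ell=\ln(1/\gamma)$ and $K_0=\exp(C\ell\ln\ell)$. There are $\beta\in(0,\eta^2/2]$ and a family $\mathcal P$ of functions, each using at most $K_0$ features, such that $\ln|\mathcal P|\le K_0\ln d$ and the following holds. For every $(\eta,\beta)$-regular pair, each of $Q^21_A$ and $Q^21_B$ is within $L_2(\mu)$ distance $\gamma$ of a member of $\mathcal P$.*

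*Proof.* By symmetry, it suffices to treat $B$. Put $f=1-1_B$.

*Step 1: Frequencies.* For $\xi\in\{0,1,2,\ldots\}^d$, let

$$\phi_\xi(x)=\prod_{j:\xi_j\ne0}\sqrt2\cos(\pi\xi_jx_j).$$

These functions form an orthonormal basis. With $\lambda_i=\mathbb E\cos(\pi iU_1)$, we have $Q^2\phi_\xi=\Lambda_\xi\phi_\xi$, where $\Lambda_\xi=\prod_j\lambda_{\xi_j}^2$.

Integration by parts gives $|\lambda_i|\le C/i$. Also $|\lambda_i|<1$ for every $i\ge1$. Hence $\sup_{i\ge1}|\lambda_i|<1$ and $\sum_{i\ge1}\lambda_i^2\le C$.

Let $\Xi=\{\xi:\Lambda_\xi\ge\gamma/3\}$. Every member has at most $t=\lceil C\ell\rceil$ nonzero entries, each at most $C/\gamma$. Thus $|\Xi|\le(Cd/\gamma)^t$. Discarding frequencies outside $\Xi$ changes $Q^2f$ by at most $\gamma/3$ in $L_2$.

*Step 2: Local certificates.* Let $k$ be a positive integer chosen below, and set $\beta=\min\{e^{-k\epsilon^2},\eta^2/2\}$. Call $x\notin B$ *good* if some $a\in A$ satisfies

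$$\|x-a\|_\infty\le r\qquad\text{and}\qquad\|x-a\|_2^2\le k\epsilon^2.$$

Let $S$ be the set of points outside $B$ that are not good. Lemma A.1(ii) forces $\Gamma_r(A,S)\le e^{-k\epsilon^2}$. Regularity then gives

$$\mu(S)\le2e^{-k\epsilon^2}/\eta.\tag{7}$$

For good $x$, at most $k$ coordinates satisfy $|x_j-a_j|>\epsilon$. Keep these fixed, and move all others by at most $\epsilon$. The resulting point is still within $r$ of $a$, so it lies outside $B$.

*Step 3: A random Boolean cube.* Draw $x^+\sim\mu$ and $x^-\sim Q(x^+,\cdot)$. For $\sigma\in\{-1,1\}^d$, let $x^\sigma$ take its $j$-th coordinate from $x^{\sigma_j}$. Each $x^\sigma$ has law $\mu$.

Put $F(\sigma)=f(x^\sigma)$. Let $G$ indicate the union of all subcubes of codimension at most $k$ on which $F=1$. Then $G$ is a DNF of width at most $k$. By Step 2, $F(\sigma)=G(\sigma)$ unless $x^\sigma\in S$. Parseval's identity gives

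$$\mathbb E\sum_I(\widehat F(I)-\widehat G(I))^2\le\mu(S).\tag{8}$$

*Step 4: From local to global coefficients.* Let $\xi\in\Xi$ have support $I$. Symmetry of the noise in each coordinate gives

$$\mathbb E[\phi_\xi(x^+)\mid x^\sigma]=\phi_\xi(x^\sigma)\prod_{j\in I:\sigma_j=-1}\lambda_{\xi_j}.$$

Multiplying by $f(x^\sigma)\prod_{j\in I}\sigma_j$ and averaging, we obtain

$$\mathbb E[\widehat F(I)\phi_\xi(x^+)]=\omega_\xi\langle f,\phi_\xi\rangle,\qquad\omega_\xi=\prod_{j\in I}\frac{1-\lambda_{\xi_j}}2\ge C^{-t}.$$

Define $a_\xi=\omega_\xi^{-1}\mathbb E[\widehat G(I)\phi_\xi(x^+)]$. Apply Bessel's inequality separately for each support $I$, and then use Eqn. (8). This yields

$$\sum_{\xi\in\Xi}(\langle f,\phi_\xi\rangle-a_\xi)^2\le C^t\mu(S).$$

By Eqn. (7) and $\eta\ge\gamma$, a choice $k=O(\ell)$ makes this at most $\gamma^2/9$. Therefore $g=\sum_{\xi\in\Xi}\Lambda_\xi a_\xi\phi_\xi$ satisfies $\|Q^2f-g\|_2\le2\gamma/3$.

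Moreover, $|a_\xi|\le C^t\,\mathbb E|\widehat G(I)|$, and the sum of $\Lambda_\xi$ over frequencies with support $I$ is at most $C^t$. Eqn. (6) gives

$$\sum_{\xi\in\Xi}\Lambda_\xi|a_\xi|\le W:=(Ck)^t.$$

*Step 5: Sparsification.* We use Maurey's sampling argument. The function $g$ is the mean of a random element of $\{\pm W\phi_\xi:\xi\in\Xi\}$. An average of $N=\lceil9W^2/\gamma^2\rceil$ independent copies has expected squared $L_2$ error at most $\gamma^2/9$. Some such average is therefore within $\gamma$ of $Q^2f=1-Q^21_B$.

Let $\mathcal P$ consist of one minus each possible average. Its members use at most $Nt$ features, and $|\mathcal P|\le(2|\Xi|)^N$. Since $k,t=O(\ell)$, both claimed bounds follow. ∎

*Proof of Theorem 3.2.* Use the parameters in Eqn. (2), and take $\beta$ and $\mathcal P$ from Lemma B.2. Here $\ell=O(L^2)$. There are at most $|\mathcal P|^2$ trees, each with at most $2K_0$ features and $\lceil1/(\eta r)\rceil^{2K_0}$ leaves. This proves the size bounds.

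We next check that Algorithm 1 is well defined. The sets $A_p$ and $A_{p'}$ are cylinders over their retained features. Any matching of their bases extends to the cylinders by giving both points the same uniform remaining coordinates. The bases therefore have conflict mass at most $4\eta$ at radius $r$. By Lemma A.2, they have conflict mass at most $5\eta$ at radius $(1+\eta)r$, so the deletion step is possible.

A leaf has diameter at most $\eta r$ in the retained features. It cannot meet both $\mathcal N_\epsilon(a)$ and $\mathcal N_\epsilon(b)$ with $a\in A'$ and $b\in B'$. The robust regions of the tree thus contain $A'$ and $B'$.

Now fix $\mathcal D$ and take the pair $(A,B)$ from Lemma B.1. Two noise steps move a point by at most $r$, so $Q^21_B=0$ on $A$. Let

$$S=\{x\notin A:Q^21_B(x)\le\tau\}.$$

Then $\langle Q1_S,Q1_B\rangle\le\tau$, and Theorem 3.1 gives $\Gamma_r(S,B)<\eta^2/2$. Regularity implies $\mu(S)\le\eta$.

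Choose $p\in\mathcal P$ with $\|p-Q^21_B\|_2\le\gamma$. We have

$$A\triangle A_p\subseteq S\cup\{|p-Q^21_B|\ge\tau/2\}.$$

Chebyshev's inequality gives $\mu(A\triangle A_p)\le\eta+(2\gamma/\tau)^2\le2\eta$. Symmetrically, some $p'\in\mathcal P$ has $\mu(B\triangle A_{p'})\le2\eta$.

Hence $\Gamma_r(A_p,A_{p'})\le4\eta$, and this pair contributes a tree $h\in\mathcal H$. Its robust regions omit volume at most $4\eta+6\eta$ from $A$ and $B$. Therefore

$$R(h)\le R^*+2M(\eta+\beta)+10M\eta\le R^*+\delta.\qquad∎$$

*Proof of Theorem 3.3.* Hoeffding's lemma for a finite class gives

$$\mathbb E R(\hat h)-\min_{h\in\mathcal H}R(h)\le\sqrt{\frac{\ln|\mathcal H|}{2n}}\le\sqrt{K/\bar n}.$$

Take $L=c\sqrt{\ln\bar n/\ln\ln\bar n}$ and $\delta=\min\{1/4,Me^{-L}\}$. If $Me^{-L}>1/4$, the claimed bound is trivial. Otherwise, a sufficiently small $c$ ensures $K\le\sqrt{\bar n}$. The expected excess risk is then at most $Me^{-L}+\bar n^{-1/4}\le2Me^{-L}$. ∎

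## C. Proofs of Theorems 4.1 and 4.2

Fix $m\ge3$. Write an instance as $(x_0,u,z)$, with $u\in[0,1]^m$, $z\in[0,1]^{d'}$ and $d'=d-m-1$.

Divide $[0,r]^m$ into equal open cells $E_a$, indexed by $a\in\{0,\ldots,2^m-1\}^m$. The coordinate sum of $a$ takes at most $m2^m\le2^{2m}$ values. We can therefore select $N=2^{m^2-2m}$ cells whose indices have the same sum.

Assign a feature $j(a)\in\{1,\ldots,d'\}$ to each selected cell. *Gadget $a$* consists of two boxes, each carrying density one:

$$\begin{aligned}\text{label }+1:&\quad x_0\le\tfrac14,\quad u\in E_a,\quad z_{j(a)}\le\tfrac14;\\ \text{label }-1:&\quad x_0\le\tfrac14,\quad u\in E_a+r\mathbf1,\quad z_{j(a)}\ge\tfrac34.\end{aligned}$$

Each gadget has mass $r^m2^{-m^2}/8$, so their total mass is $\Delta=(\epsilon/2)^m/8$. Spread the remaining mass uniformly over $\{x_0\ge3/4\}$ with label $+1$. The distribution belongs to $\mathfrak D_{d,4}$.

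The classes are $r$-separated. The positive box of $a$ and the negative box of $b\ne a$ are separated in a coordinate with $b_i>a_i$. The two boxes of one gadget are separated in $z_{j(a)}$, and the remaining mass is separated from the gadgets in $x_0$. Thus $R^*=0$.

**Lemma C.1.** *For every classifier $h$ and selected cell $a$, there are numbers $v_1,\ldots,v_{d'}$, independent of the assignment of features, with $\sum_jv_j^2\le2$. The adversarial risk conditional on gadget $a$ is at least $(1-v_{j(a)})/2$. If $h$ ignores $z_j$, then $v_j=0$.*

*Proof.* Let the attacker shift $u$ by $+\epsilon\mathbf1$ on positive examples and by $-\epsilon\mathbf1$ on negative examples. Let $f(z)$ be the fraction of $(x_0,u)\in[0,1/4]\times(E_a+\epsilon\mathbf1)$ on which $h=+1$. For uniform $z$, put

$$v_j=\mathbb E[f\mid z_j\le1/4]-\mathbb E[f\mid z_j\ge3/4].$$

The attack produces error $(1-v_{j(a)})/2$.

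The functions $\sqrt2(1_{z_j\le1/4}-1_{z_j\ge3/4})$ are orthonormal and have mean zero. Their inner products with $f$ are $v_j/\sqrt8$. Bessel's inequality gives $\sum_jv_j^2/8\le\mathrm{Var}(f)\le1/4$. ∎

*Proof of Theorem 4.1.* Choose the least $m\ge3$ with $2^{m^2}\ge\bar n$. The assumption on $d$ ensures $d'\ge d/2$. Draw the features $j(a)$ independently and uniformly.

Let $n_a$ count the examples in gadget $a$, and let $V_a$ be the set of features consistent with them. Given the sample, $j(a)$ is uniform on $V_a$. Given $n_a$, the variable $|V_a|-1$ is binomial with parameters $d'-1$ and $4^{-n_a}$. Consequently,

$$\mathbb E[1/|V_a|\mid n_a]\le4^{n_a}/d'.$$

Apply Lemma C.1 to the learner's output. The Cauchy–Schwarz and Jensen inequalities give

$$\mathbb E[v_{j(a)}\mid n_a]\le\sqrt{2\cdot4^{n_a}/d'}.$$

Since $\mathbb E n_a\le(\ln d)/8$, we have $n_a\le(\ln d)/4$ with probability at least $1/2$. On this event, $4^{n_a}\le d^{0.35}\le d'/8$, so the expected conditional risk is at least $1/4$.

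Summing over gadgets gives expected risk at least $\Delta/8=(\epsilon/2)^m/64$. Some fixed assignment of features attains this bound, and the choice of $m$ proves the theorem. ∎

*Proof of Theorem 4.2.* For (a), take all $j(a)$ distinct. A classifier using at most $N/2$ features ignores at least half of them. Lemma C.1 gives $R(h)\ge\Delta/4$. Choose the largest $m$ with $\Delta/4>\delta$. Then $N/2\ge\exp(c\ln^2(1/\delta))$ for small $\delta$.

For (b), fix $w\ge3$ and take $b=\lfloor(4/3)^w/2\rfloor$ disjoint blocks of $w$ features. Call a block *high* if all its features are at least $3/4$, and *low* if some feature is below $1/4$.

Let $B$ be the set where all blocks are low. Let $A_i$ be the set where block $i$ is high and all others are low. A union bound gives $\mu(B)\ge1/2$. Use the uniform distribution on $B\cup\bigcup_iA_i$, with label $-1$ exactly on $B$. Its density on this set lies between $1$ and $2$. Predicting $+1$ when some block has all features above $1/2$ gives zero adversarial risk.

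Consider a leaf $E$ of volume at least $(7/8)^{b/2}$. At least $b/2$ of its block projections have volume at least $7/8$. In each such block $i$, the side lengths fall short of one by a total of at most $\ln(8/7)<0.15$. The projection therefore meets $[3/4,1]^w$ in volume at least $0.4\cdot4^{-w}$. Since $E$ is a box,

$$\mu(E\cap A_i)\ge0.4\cdot4^{-w}\mu(E\cap B).$$

Whichever label it has, this leaf contributes error at least $0.2b4^{-w}\mu(E\cap B)$.

If a tree has at most $(8/7)^{b/2}/4$ leaves, these large leaves cover volume at least $1/4$ of $B$. Its risk is then at least $b4^{-w}/20\ge3^{-w}/80$. Choose the largest $w$ for which $3^{-w}/80>\delta$. Since $\log_3(4/3)>1/4$, we have $b\ge c\delta^{-1/4}$, which proves (b). ∎

## D. Proof of Theorem 5.1

We make three changes to the gadget construction of Appendix C.

1. Pair the $N$ selected cells, and give each pair its own feature. In one gadget of each pair, exchange the conditions $z_j\le1/4$ and $z_j\ge3/4$.
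2. Add uniform negative background of mass $\Delta/4$ on $\{x_0\le1/4,\ u\in[0,r]^m\}$. Add uniform positive background of the same mass on $\{x_0\le1/4,\ u\in[r,2r]^m\}$.
3. Spread the remaining mass $1-3\Delta/2$ uniformly over $\{x_0\ge3/4\}$, with independent fair labels.

Each background has density $\Delta/r^m\le1$, so the distribution belongs to $\mathfrak D_{d,4}$. The two classes have equal mass.

*Part (a).* Predict $+1$ on $\{x_0>1/2\}$ and on the $\epsilon$-neighborhoods of the positive gadget boxes. This is a union of $N+1$ boxes, each involving at most $m+2$ features. It is the weighted vote of their $\pm1$ indicator trees, each of weight one, and the constant $+1$ tree of weight $N$.

This vote is robustly correct on almost every gadget example and on half of the mass in $\{x_0\ge3/4\}$. Its adversarial accuracy is at least

$$\Delta+\tfrac12(1-3\Delta/2)=\tfrac12+\Delta/4=\tfrac12+(\epsilon/2)^m/32.$$

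*Part (b).* Let $h$ use at most $N/8=2^{m^2-2m-3}$ features. It is correct on at most half of the mass in $\{x_0\ge3/4\}$.

For the rest, fix $x_0\le1/4$ and the $z$-features used by $h$, and integrate out the other $z$-features. Call the resulting labeled measure in $u$ a *slice*. Normalize slices so that averaging over the uniform fixed coordinates recovers the original masses.

In every slice, each background has mass $\Delta/4$. A pair of gadgets whose feature is unused contributes $\Delta/N$ to each class. A pair whose feature is used contributes either $2\Delta/N$ to each class or zero to both. Hence the two classes have the same gadget mass $P$ in the slice, and

$$P\ge(N/2-N/8)\Delta/N\ge\Delta/4.$$

On a gadget whose feature is unused, the attack in Lemma C.1 makes the classes identical to $h$. At most half of that gadget is robustly correct. Thus the robustly correct gadget mass in the slice is at most

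$$P+(N/8)(2\Delta/N)=P+\Delta/4.$$

Each of the cubes $[0,r]^m$ and $[r,2r]^m$ has diameter $r$, so it meets at most one robust region of $h$ in the slice. Assign it the sign of that region, or either sign if it meets neither. There are three cases:

- For signs $(+,-)$, both backgrounds are lost, and the robustly correct mass is at most $P+\Delta/4$.
- For equal signs, only one class can be robustly correct, giving at most $P+\Delta/4$.
- For signs $(-,+)$, only the backgrounds can be robustly correct, giving at most $\Delta/2\le P+\Delta/4$.

The slice has total mass $2(P+\Delta/4)$. Averaging over slices proves $R(h)\ge1/2$.

For any ensemble of such trees, Jensen's inequality now gives

$$\mathcal L\ge\exp\Big(\sum_t\alpha_t(2R(h_t)-1)\Big)\ge1.$$

A constant tree has risk $1/2$, so the first round of population PRAdaBoost has $e_1=1/2$ and $\alpha_1=0$. The weights do not change, and every later round is the same. The output is a constant classifier of risk $1/2$. ∎
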